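# A short proof of convergence for cluster-aware sketch quantization

Claude

*Autonomous unpublished manuscript*

**Abstract** Cluster-aware sketch quantization (CASQ), introduced by Ge et al., compresses a gradient by clustering its coordinates and averaging them in hash buckets. Its main guarantee is a convergence bound for smooth non-convex losses. The original proof computes moments of the hashing error, solves a recursion for the accumulated error, and derives a descent inequality for each iteration. In this paper we obtain the same bound, with the same constants and range of learning rates, by measuring the whole training run in a single norm. The proof has three steps: (i) expanding one square shows that CASQ is contractive, (ii) one triangle inequality bounds each worker's accumulated error, with no recursion to solve, and (iii) one line integral bounds the gradients. The argument needs no distributional model of the gradients, treats fixed and random hashing together, and closes a gap in the original compression estimate.

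**Keywords** distributed training, sketch, quantization, error feedback, non-convex optimization

## 1 Introduction

Exchanging gradients is a major cost of data-parallel training, and lossy compression is a common way to reduce it. Biased compressors are usually combined with error feedback [2–4]: each worker stores what it failed to transmit and adds this residual to its next gradient. Ge et al. [1] follow this design in CASQ. Their main theorem [1, Theorem 2] bounds the smallest squared gradient norm up to iteration $T$ by $O(1/(\eta T)+\eta)$, where $\eta$ is the learning rate.

Existing proofs of such bounds estimate the residual at every iteration [1, 4, 5]. This requires solving a recursion, typically with a tuned Young inequality and a geometric series. For CASQ one must also show that the sketch loses at most a fixed fraction of its input. The calculation given for this in [1] assumes i.i.d. coordinates within each cluster and contains an approximation step.

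Both calculations can be avoided. The convergence bound depends on the residuals only through their root mean square over the run. In this norm, delaying a sequence by one step does not increase its size, so the recursion becomes an inequality $u\le q(u+v)$ between two numbers, with $q<1$. This is the small-gain argument of control theory [6]. As for the sketch, CASQ never puts coordinates of opposite signs in one bucket. Averaging therefore causes no cancellation, and the estimate known for blockwise sign compression [7] applies.

The paper makes the following contributions.

- We give a self-contained proof of [1, Theorem 2] with no induction on the iteration count, geometric series, or variance calculation.
- We obtain an explicit contraction constant for CASQ that is valid for every input and every hash function.
- We show that, for identical local losses, the same inequalities give convergence without bounded gradients. The resulting learning rate threshold is sharp for general contractive compressors.

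## 2 Preliminaries

This section specifies the iteration to which the theorem applies and recalls how CASQ compresses a vector. Throughout, $\|\cdot\|$ is the Euclidean norm.

### 2.1 Data parallel training with error feedback

There are $W$ workers with differentiable losses $f_i:\mathbb R^d\to\mathbb R$, and $f=\sum_{i=1}^W f_i$. Fix $\omega_0$ and set $e_0^i=0$. With $g_t^i=\nabla f_i(\omega_t)$, the iteration is

$$
c_t^i=\mathcal C(g_t^i+e_t^i),\qquad
e_{t+1}^i=g_t^i+e_t^i-c_t^i,\qquad
\omega_{t+1}=\omega_t-\eta\sum_{i=1}^W c_t^i. \tag{1}
$$

The compressor $\mathcal C$ may change with $i$ and $t$. We write $g_t=\sum_i g_t^i=\nabla f(\omega_t)$ and $e_t=\sum_i e_t^i$. A server that averages the messages is covered by replacing $f_i$ with $f_i/W$.

Iteration (1) is the one analyzed in [1, Appendices A.2–A.4]. The implementation in [1] adds mini-batches and momentum, which that analysis does not include (see Subsection 5.3).

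### 2.2 Cluster-aware sketch

Given $x\in\mathbb R^d$, CASQ assigns each coordinate to a cluster of the same sign [1, Subsection 3.2, step (1)]. It then hashes the $N_k$ coordinates of cluster $k$ into $m_k$ buckets reserved for that cluster. Decompression returns the bucket average. Identifying a bucket $B$ with the set of indices it holds, we have

$$
\mathcal C(x)(j)=\frac1{|B|}\sum_{l\in B}x(l),\qquad j\in B. \tag{2}
$$

The nonempty buckets partition $\{1,\dots,d\}$, and the sign rule gives

$$
x(j)\,x(l)\ge0\quad\text{whenever $j$ and $l$ share a bucket.} \tag{3}
$$

No other property of the clustering is needed.

## 3 The trajectory norm

We explain the choice of norm in Subsection 3.1 and define it in Subsection 3.2.

### 3.1 Why use a norm on trajectories

A contractive compressor gives $\|e_{t+1}^i\|\le q\|g_t^i+e_t^i\|$ with $q<1$. The residuals on the two sides belong to different iterations, so one cannot be absorbed into the other. As sequences, however, they differ only by a shift, and the first residual is zero. Once we take norms of whole sequences, the residual on the right can be moved to the left.

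### 3.2 Description of the norm

Fix $T\ge0$. For sequences $x=(x_t)_{t=0}^T$ and $y=(y_t)_{t=0}^T$ of random vectors, let

$$
\langle x,y\rangle_T=\frac1{T+1}\sum_{t=0}^T\mathbb E\langle x_t,y_t\rangle,
\qquad \|x\|_T=\langle x,x\rangle_T^{1/2}.
$$

The expectation is over the randomness of the compressor. There are finitely many partitions into buckets, so a finite run has finitely many outcomes and every expectation is a finite sum. Thus $\|\cdot\|_T$ is a weighted Euclidean norm, and the triangle and Cauchy–Schwarz inequalities hold. To treat one fixed run, omit $\mathbb E$ throughout.

The proof concerns two numbers:

$$
G=\|g\|_T,\qquad R=\|e\|_T.
$$

## 4 Theoretical analysis

We begin with the error of a single compression. We then state two inequalities for $G$ and $R$, from which convergence follows.

### 4.1 Compression error bound of CASQ

Theorem 1 controls the error by the bucket sizes alone.

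**Theorem 1.** Fix $x\in\mathbb R^d$, and let $n_j$ be the size of the bucket containing $j$.

(1) For every outcome of clustering and hashing, $\|\mathcal C(x)\|\le\|x\|$.

(2) If $n_j\le n$ for all $j$, then $\|\mathcal C(x)-x\|^2\le(1-1/n)\|x\|^2$.

(3) If $\mathbb E n_j\le n$ for all $j$, then $\mathbb E\|\mathcal C(x)-x\|^2\le(1-1/n)\|x\|^2$.

The proof is in Appendix A.1. In part (2), $n=d$ is always admissible. Part (3) allows a smaller $n$ for random hashing. Given the clusters, a pairwise independent uniform hash has $\mathbb E n_j=1+(N_k-1)/m_k$ for $j$ in cluster $k$.

### 4.2 Convergence of CASQ

We use the hypotheses of [1], except that its separate bound on $\|\nabla f\|$ is not needed.

**Assumption 1.** (a) The gradient $\nabla f$ is $L$-Lipschitz, and $f^*=\inf f$ is finite. (b) For every $i$ and $\omega$, $\|\nabla f_i(\omega)\|\le\sigma_i$.

**Definition 1** ($\delta$-approximate compressor [4])**.** Let $\delta\in(0,1]$. A compressor is *$\delta$-approximate* if $\|\mathcal C(x)-x\|^2\le(1-\delta)\|x\|^2$ for every $x$. It is *$\delta$-approximate in expectation* if this holds with the left side replaced by its conditional expectation given the earlier iterations.

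By Theorem 1(2), CASQ is always $\delta$-approximate with $\delta=1/d$. If a fresh pairwise independent uniform hash is drawn at each call and $N_k\le r m_k$ always holds, Theorem 1(3) gives $\delta=1/(1+r)$ in expectation.

From now on, $\delta$ is any constant for which either form of Definition 1 holds at every call. Put $q=\sqrt{1-\delta}$ and $f^0=f(\omega_0)$. Then (1) gives

$$
\mathbb E\|e_{t+1}^i\|^2\le q^2\,\mathbb E\|g_t^i+e_t^i\|^2. \tag{4}
$$

**Lemma 1.** The residuals satisfy

$$
R\le\frac{q}{1-q}\sum_{i=1}^W\|g^i\|_T .
$$

**Lemma 2.** Under Assumption 1(a), for every $\eta>0$,

$$
G^2-L\eta\,G\Big(R+\frac G2\Big)\le\frac{f^0-f^*}{\eta(T+1)} .
$$

**Theorem 2** (Non-convex convergence of CASQ [1, Theorem 2])**.** Let Assumption 1 hold, and let $\rho>0$ and $0<\eta<2/(\rho+L)$. Set

$$
\sigma^2=\sum_{i=1}^W\sigma_i^2,\qquad
a=\frac{2}{2-(\rho+L)\eta},\qquad
b=\frac{4L^2W\sigma^2(1-\delta)}{\rho\,\delta^2\,(2-(\rho+L)\eta)} .
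$$

If the compressor is $\delta$-approximate, then every run of (1) satisfies

$$
\min_{0\le t\le T}\|\nabla f(\omega_t)\|^2
\le\frac1{T+1}\sum_{t=0}^T\|\nabla f(\omega_t)\|^2
\le\frac{a\,(f^0-f^*)}{\eta\,(T+1)}+b\,\eta .
$$

If it is $\delta$-approximate in expectation, the same inequalities hold with $\mathbb E\|\nabla f(\omega_t)\|^2$ in place of $\|\nabla f(\omega_t)\|^2$.

*Proof sketch.* Lemma 1 bounds $R$ by a constant, and Lemma 2 then bounds $G$. Complete proofs are in Appendices A.2–A.4.

## 5 Evaluation

We assess the proof through three questions. Which steps does it remove (Subsection 5.1)? Does the shorter argument lose precision (Subsection 5.2)? Does it cover the whole original theorem (Subsection 5.3)?

### 5.1 Comparison with existing proofs

Table 1 uses two baselines. The first is the proof in [1]. The second combines the shortest arguments we know for each step in the error feedback literature.

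**Table 1** Steps used to prove the convergence bound

| Task | Ge et al. [1] | Shortest earlier arguments | This paper |
|---|---|---|---|
| Find $\delta$ | Mean, variance and second moment in an i.i.d. model, then an approximation | Blockwise sign bound [7], not stated for CASQ | That bound, applied to buckets through (3) |
| Bound the residual | Tuned Young inequality, recursion, geometric series | Triangle inequality, recursion, geometric series [8–10] | Triangle inequality |
| Bound the gradients | Quadratic upper bound, splitting of the inner product and Young inequality at each step, then summation | The same [4] | Line integral and Cauchy–Schwarz inequality |
| Handle random hashing | Not carried into the convergence proof | Recursion for moments [4, 9] | Part of the norm |

The saving is largest against [1]. Against the second baseline, it consists of removing the recursion and merging two uses of smoothness into one. All three proofs use the error-corrected iterate $\omega_t-\eta e_t$. Young's inequality remains only in our last step, where it is applied to two numbers to produce the parameter $\rho$ of the original statement.

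### 5.2 Sharpness of the two inequalities

Neither lemma uses bounded gradients. When the local losses coincide, Lemma 1 bounds $R$ by a multiple of $G$, and the term $b\eta$ disappears.

**Corollary 1.** Let $f_1=\dots=f_W$, and let Assumption 1(a) hold with $L>0$. Put $\eta^*=\frac2L\cdot\frac{1-q}{1+q}$. For $0<\eta<\eta^*$,

$$
G^2\le\frac{f^0-f^*}{\eta\,(1-\eta/\eta^*)\,(T+1)} .
$$

This also holds if CASQ is replaced by any $\delta$-approximate compressor. At $\eta=\eta^*$, there are such a compressor and a quadratic loss for which $G$ does not tend to zero as $T\to\infty$.

The proof is in Appendix A.5.

### 5.3 Scope of the theorem

**The iteration.** Theorem 2 has the constants and learning rate range of [1]. The restriction to iteration (1) is necessary, because the bound fails for the momentum update printed in [1, Algorithm 1].

To see this, take $W=d=1$, so that compression is lossless, $\delta=1$ and $b=0$. With momentum parameter $0$, the printed update is $\omega_{t+1}=\omega_t-2\eta f'(\omega_t)$. Let $f(\omega)=\omega^2/2$ for $|\omega|\le1$ and $f(\omega)=|\omega|-1/2$ otherwise. Take $L=\eta=\omega_0=1$ and $\rho=1/2$. Then $\omega_t=(-1)^t$ and $|f'(\omega_t)|=1$ for all $t$, whereas the bound equals $2/(T+1)$.

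**The compression estimate.** The last calculation in [1, Appendix A.1] discards a nonnegative term and ends at $\mathbb E\|\mathcal C(x)-x\|^2\le\|x\|^2$. It therefore does not provide a uniform $\delta>0$. Our Theorem 1 supplies one, and it proves parts (3) and (4) of [1, Theorem 1] without the i.i.d. model or the condition $m\ll N_k$.

The moment formulas in parts (1) and (2) of that theorem are not needed, and we do not claim them. The variance formula is not exact as stated: it can be positive for a constant nonzero cluster, which (2) reproduces without error.

## 6 Related work

**Error feedback.** Seide et al. [2] used error feedback for 1-bit training. Stich et al. [3] and Karimireddy et al. [4] analyzed it through the error-corrected iterate, building on perturbed iterate analysis [11]. We take this iterate from them, and [4] is the closest predecessor of both our convergence proof and that of [1]. The line integral in Lemma 2 adapts the textbook proof of the quadratic upper bound [12, Lemma 1.2.3].

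**Residual bounds.** Recursions for unsquared residual norms appear in [8–10], and in [13] for compressed momentum. Stich and Karimireddy [5] removed the bounded gradient assumption by comparing summed residuals with summed gradients. Lemma 1 is a comparison of that kind, obtained without unrolling. Berg Thomsen et al. [14, 15] found optimal Lyapunov functions for $\mu$-strongly convex losses, with optimal learning rate $\frac{2}{L+\mu}\cdot\frac{1-q}{1+q}$. The threshold in Corollary 1 is the value of this expression at $\mu=0$.

**Sign-based compression.** Karimireddy et al. [4] computed the contraction constant of the scaled sign operator. Zheng et al. [7, Proposition 1] extended it to fixed blocks and obtained $\delta\ge\min_B1/|B|$. If zeros are given the sign of their bucket, CASQ is this operator with blocks that depend on the input. Theorem 1(2) is therefore their estimate. What we add is the identification with CASQ and the version for random buckets.

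**Small-gain arguments.** Bounding a feedback loop in a truncated signal norm is classical [6], and Nedić et al. [16] used the method for decentralized optimization. Lemma 1 applies it to the residual loop. We are not aware of an earlier proof of the non-convex error feedback bound in this form.

## 7 Conclusion

This paper gives a short proof of the convergence theorem for CASQ. The sign rule makes bucket averaging contractive, and the trajectory norm reduces the rest of the analysis to two scalar inequalities. These recover the original bound for fixed and random hashing. For identical local losses, they also give convergence without bounded gradients.

## Appendix A Proof of lemmas and theorems

### Appendix A.1 Proof of Theorem 1

*Proof.* For a nonempty bucket $B$, let $s_B=\sum_{j\in B}x(j)$. By (3), $s_B^2\ge\sum_{j\in B}x(j)^2$. Hence

$$
\sum_{j\in B}\Big(x(j)-\frac{s_B}{|B|}\Big)^2
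=\sum_{j\in B}x(j)^2-\frac{s_B^2}{|B|}
\le\Big(1-\frac1{|B|}\Big)\sum_{j\in B}x(j)^2 .
$$

Summing over the buckets gives

$$
\|\mathcal C(x)-x\|^2=\|x\|^2-\|\mathcal C(x)\|^2\le\sum_{j=1}^d\Big(1-\frac1{n_j}\Big)x(j)^2 .
$$

The equality proves part (1), and the inequality proves part (2). Part (3) follows by taking expectations, since $\mathbb E[1/n_j]\ge1/\mathbb E n_j$ by Jensen's inequality. ∎

### Appendix A.2 Proof of Lemma 1

*Proof.* Since $e_0^i=0$, inequality (4) gives

$$
\|e^i\|_T\le\|(e_{t+1}^i)_{t=0}^T\|_T\le q\,\|g^i+e^i\|_T\le q\,\|g^i\|_T+q\,\|e^i\|_T .
$$

Thus $\|e^i\|_T\le\frac q{1-q}\|g^i\|_T$. The claim follows from $R\le\sum_i\|e^i\|_T$. ∎

### Appendix A.3 Proof of Lemma 2

*Proof.* Let $\nu_t=\omega_t-\eta e_t$. By (1), $\nu_0=\omega_0$ and $\nu_{t+1}=\nu_t-\eta g_t$. For $s\in[0,1]$, put $h_t^s=\nabla f(\nu_t-s\eta g_t)$. The fundamental theorem of calculus and the Lipschitz condition give

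$$
f(\nu_t)-f(\nu_{t+1})=\eta\int_0^1\langle h_t^s,g_t\rangle\,ds,
\qquad
\|h_t^s-g_t\|\le L\eta\,\|e_t+s g_t\| .
$$

The second relation implies $\|h^s-g\|_T\le L\eta(R+sG)$. Average the first over $0\le t\le T$, take expectations, and use $f(\nu_{T+1})\ge f^*$. By the Cauchy–Schwarz inequality,

$$
\frac{f^0-f^*}{\eta(T+1)}
\ge\int_0^1\langle h^s,g\rangle_T\,ds
\ge\int_0^1\big(G^2-L\eta(R+sG)\,G\big)\,ds
=G^2-L\eta\,G\Big(R+\frac G2\Big).\qquad ∎
$$

### Appendix A.4 Proof of Theorem 2

*Proof.* We have $1-q=\delta/(1+q)\ge\delta/2$ and $\sum_i\|g^i\|_T\le\sum_i\sigma_i\le\sqrt W\sigma$. Lemma 1 therefore gives

$$
R^2\le\frac{4(1-\delta)W\sigma^2}{\delta^2}.
$$

Multiply the inequality of Lemma 2 by $2$ and use $2LRG\le\rho G^2+L^2R^2/\rho$ to obtain

$$
\big(2-(\rho+L)\eta\big)\,G^2\le\frac{2(f^0-f^*)}{\eta(T+1)}+\frac{L^2\eta}{\rho}R^2 .
$$

Insert the bound on $R^2$ and divide by $2-(\rho+L)\eta>0$. This yields

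$$
G^2\le\frac{a(f^0-f^*)}{\eta(T+1)}+b\eta .
$$

Finally, $G^2$ is the average in the statement, and a minimum is at most an average. If the compressor is $\delta$-approximate, then (4) holds on each run without $\mathbb E$, and so does the whole argument. ∎

### Appendix A.5 Proof of Corollary 1

*Proof.* Here $g^i=g/W$, so Lemma 1 gives $R\le\frac q{1-q}G$. Hence $L\eta(R+G/2)\le(\eta/\eta^*)G$, and Lemma 2 gives the bound. On a fixed run, the lemmas use the compressor only through (4), so they apply to any $\delta$-approximate compressor.

For sharpness, take $W=d=1$, $f(\omega)=L\omega^2/2$, $\omega_0\ne0$ and $\mathcal C(x)=(1+q)x$. This compressor is $\delta$-approximate. At $\eta=\eta^*$, iteration (1) reads

$$
g_{t+1}=g_t-2(1-q)(g_t+e_t),\qquad e_{t+1}=-q\,(g_t+e_t).
$$

It follows that $g_{t+1}+2e_{t+1}=-(g_t+2e_t)$. Therefore, for every $T$,

$$
0<|g_0|=\|g+2e\|_T\le G+2R\le\frac{1+q}{1-q}\,G .\qquad ∎
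$$
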